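\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\mq}{\mathcal{Q}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\trans}{^{\rm T}}
\newcommand{\rR}{\mathbb{R}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\begin{center}
{\LARGE\bf Selection by vote under linear sparsity:\\[2mm] the exact signal threshold with an unknown error distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
This article studies variable selection in a linear model whose number $q$ of relevant predictors is a fixed fraction $\kappa$ of the sample size $n$. The predictors are Gaussian with known covariance and may outnumber the observations. The error distribution $F$ is unknown and need not have a density or moments. We let penalized fits with many convex loss functions vote on each predictor, using signed data-driven weights. Let $I(v)$ be the Fisher information of $F*N(0,v)$ and let $v_*$ be the largest root of $vI(v)=\kappa$. We prove three results: (a) up to the Donoho--Tanner boundary, the vote recovers the model exactly once the standardized coefficients exceed $(8v_*\log n/q)^{1/2}$ by a fixed factor; (b) the weighted refitted estimator is asymptotically normal, and its squared error tends to $v_*$ as the number of losses grows, even where no single convex loss attains this value; (c) for independent predictors and a broad class of errors with a normal component, no selection method can improve the constant $8v_*$, even if $F$ is known.

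\medskip\noindent
\underline{\bf Short title}: Selection by vote under linear sparsity

\section{Introduction}\label{secintro}
Suppose that a response vector $Y=(Y_1,\ldots,Y_n)\trans$ and an $n\times p$ design matrix $X=(X_1,\ldots,X_n)\trans$ are related by
\begin{equation}\label{model}
Y=X\vt+\ve .
\end{equation}
The errors $\ve_1,\ldots,\ve_n$ are drawn independently from an unknown distribution $F$, independently of $X$. The task is to recover $\mq=\{j:\vt_j\ne0\}$ and to estimate the coefficients on this set. We are concerned with linear sparsity, where $q=|\mq|$ satisfies $q/n\to\kappa\in(0,1)$.

Combining loss functions is an established way of coping with an unknown $F$ (Zou and Yuan, 2008; Bradic et al., 2011; Zhao and Xiao, 2014). Dai, M\"uller and Carroll (2020) fit several penalized losses separately and retain the predictors that collect enough votes. Their Theorem 1 gives selection consistency if $q=O(n^{\nu_0})$ with $\nu_0<1$, the nonzero coefficients are of larger order than $n^{(\nu_0-1)/2}$, and the penalty weights are already small on $\mq$. Their Theorems 2 and 3 give asymptotic normality and efficiency of a weighted refit for $\nu_0<1/3$. The required signal thus exceeds $(q/n)^{1/2}$, which does not tend to zero under linear sparsity.

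Sharper selection results are available for other methods. Butucea et al.\ (2018) found the exact threshold in the Gaussian sequence model. Sharp constants in regression with normal errors and $q=o(n)$ are due to Gao and Zhang (2022) and Roy et al.\ (2022). Ndaoud and Tsybakov (2020) obtain the optimal order, with an extension to heavy tails, when $n$ exceeds a large multiple of $q\log(ep/q)$. Under linear sparsity the Lasso generally fails to recover $\mq$ (Wainwright, 2009), while its thresholded version succeeds for sufficiently strong signals (Tardivel and Bogdan, 2022). These results do not determine the optimal threshold when $q/n\to\kappa>0$, even for normal errors.

For estimation in this regime, El Karoui et al.\ (2013) and Donoho and Montanari (2016) derived the risk of a convex M-estimator, and Bean et al.\ (2013) optimized the loss for log-concave errors. Without log-concavity, convexity has a price; see Feng et al.\ (2024) for losses in fixed dimension and Celentano and Montanari (2022) for penalties. Zhou et al.\ (2020) and Koriyama et al.\ (2024) calculate the risk of an average of given estimators. The Bayes risk was found by Barbier et al.\ (2019).

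This article extends the three theorems of Dai et al.\ (2020) to linear sparsity and identifies the sharp constants. The sufficient signal has order $(\log n/n)^{1/2}$, the penalty weights are computed from the data, and one selector serves every nondegenerate $F$. The main new step is an analytic continuation argument. It shows that signed averages of convex fits attain the error of Bayes approximate message passing, an algorithm that is given $F$. In return we assume a Gaussian design with known covariance, which Dai et al.\ (2020) do not, and we replace their binary ballots by real-valued ones.

Section \ref{secm} describes the procedure and states its properties. Section \ref{secex} gives the lower bound and examples, and Section \ref{seccon} discusses what remains open. The proofs are collected in the Appendix.

\section{Variable selection and parameter estimation under linear sparsity}\label{secm}
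We write $r$ for a vector of ones and $\|\cdot\|$ for the Euclidean or operator norm. Scalar functions act on vectors componentwise. The letter $Z$ denotes a standard normal variable that is independent of everything else. For $v>0$, let $F_v=F*N(0,v)$ have density $f_v$, score $s_v=-f_v'/f_v$ and Fisher information $I(v)=\int s_v^2f_v$, and put $F_0=F$. Our results are expressed through
\begin{equation}\label{vstar}
v_*=\sup\{v>0:vI(v)\le\kappa\},\qquad \sup\emptyset=0 .
\end{equation}
We will see that $v_*<\infty$. If $v_*>0$, as happens whenever $F$ has finite Fisher information, then $v_*I(v_*)=\kappa$.

A loss $\ell$ is identified with its derivative $\psi$. Let $\mathcal L$ be the class of bounded functions $\psi$ that take both signs and have a bounded, continuous and strictly positive derivative. We fix losses $\ell_1,\ell_2,\ldots$ with derivatives $\psi_1,\psi_2,\ldots\in\mathcal L$.

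We first explain how $K$ fits are weighted. Given their residual vectors $e_1,\ldots,e_K$ and a number $\hat\kappa\in(0,1)$, let $\hat b_k>0$ be the unique solution of
\begin{equation}\label{bhat}
n^{-1}\sum_{i=1}^n\frac{b\psi_k'(e_{ki})}{1+b\psi_k'(e_{ki})}=\hat\kappa .
\end{equation}
Let $B$ be the $n\times K$ matrix with columns $\hat b_k\psi_k(e_k)$, and set
\begin{equation}\label{weights}
\hat\Gamma=(n\hat\kappa)^{-1}B\trans B,\quad \hat V=(r\trans\hat\Gamma^{-1}r)^{-1},\quad \hat w=\hat V\hat\Gamma^{-1}r,\quad U=B\hat w .
\end{equation}
The weights sum to one and may be negative. If (\ref{weights}) is undefined, we use equal weights and $U=r$.

The first $K$ losses form a committee, which votes on predictor $j$ as follows. Let $t_n=(\log n)^{1/4}$, generate an independent standard normal vector $\xi\in\rR^n$, and put $Y^+=Y+K^{-1/2}\xi$. With a constant $\lambda>0$, compute
\begin{align}
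\check\vt^{(j)}&=\mathop{\arg\min}_{\theta:\,\theta_j=0}\{\|Y^+-X\theta\|_1+\lambda n^{1/2}\|\theta\|_1\},\qquad S_j=\{l:|\check\vt^{(j)}_l|>t_nn^{-1/2}\},\label{pilot}\\
\tilde\vt_k^{(j)}&=\mathop{\arg\min}_{\theta:\,\theta_j=0}\Big\{\sum_{i=1}^n\ell_k(Y_i^+-X_i\trans\theta)+t_nn^{1/2}\sum_{l\notin S_j}|\theta_l|\Big\},\qquad k=1,\ldots,K.\label{fit}
\end{align}
Ties are resolved by least norm. Let $U_j$ be the vector $U$ in (\ref{weights}) for $e_k=Y^+-X\tilde\vt_k^{(j)}$ and $\hat\kappa=|S_j|/n$. Let $\Sigma$ be the covariance matrix of the predictors, $\omega_j=(\Sigma^{-1})_{jj}$, and $W_j$ the $j$th column of $X\Sigma^{-1}$ divided by $\omega_j^{1/2}$. The vote of the committee is
\[
T_{jK}=W_j\trans U_j/\|U_j\| ,
\]
a standardized weighted sum of the ballots $W_j\trans\psi_k(e_k)$. Correlating a residualized predictor with a fit that omits it is the idea behind the tests of Liu et al.\ (2022) and Celentano et al.\ (2023).

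We allow $j=0$ in (\ref{pilot}) and (\ref{fit}) to mean that there is no constraint. Let $\bar\vt$ be the fit $\tilde\vt_1^{(0)}$ for $K=1$; it serves only to detect very large coefficients. The selected model is
\begin{equation}\label{vote}
\hat\mq=\Big\{j:\max_{K\le\lceil t_n\rceil}|T_{jK}|>(2\log p)^{1/2}\ \text{ or }\ |\bar\vt_j|>t_n^{-1/4}\Big\}.
\end{equation}
It requires polynomially many convex programs and uses neither $F$ nor $q$.

For estimation we fix $K$ and let $\hat\vt_k$ minimize $\sum_i\ell_k(Y_i-X_i\trans\theta)$ over vectors supported on $\hat\mq$. The final estimator is $\hat\vt=\sum_{k=1}^K\hat w_k\hat\vt_k$, where (\ref{weights}) is now evaluated at $e_k=Y-X\hat\vt_k$ and $\hat\kappa=|\hat\mq|/n$.

Our conditions are as follows. The positive constants $c_1,\ldots,c_4$ do not depend on $n$.
\begin{assumption}\label{a1}
The rows $X_i$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is known and has eigenvalues in $[c_1,c_2]$. The distribution $F$ is fixed and is not a point mass.
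\end{assumption}
\begin{assumption}\label{a2}
The dimensions satisfy $q/n\to\kappa\in(0,1)$ and $p\le c_3n$.
\end{assumption}
\begin{assumption}\label{a3}
Let $\Delta(h)=\sum_{j\in\mq}{\rm sign}(\vt_j)h_j+\sum_{j\notin\mq}|h_j|$. For a standard normal vector $g\in\rR^p$ and all large $n$,
\[
E\sup\{g\trans\Sigma^{1/2}h:\Delta(h)\le0,\ h\trans\Sigma h=1\}\le(1-c_4)n^{1/2}.
\]
\end{assumption}
\begin{assumption}\label{a4}
No two of $\psi_1,\psi_2,\ldots$ are proportional, and their positive multiples are dense in $\mathcal L$ in the supremum norm.
\end{assumption}

Assumption \ref{a3} places the model below the Donoho--Tanner boundary, beyond which $\ell_1$ minimization fails even without noise (Amelunxen et al., 2014). It holds if $\limsup p/n<1$. When $\Sigma$ is the identity it also holds if $\limsup\{2q\log(p/q)+5q/4\}/n<1$ (Chandrasekaran et al., 2012). Assumption \ref{a4} concerns only our choice of losses. It is met by listing the distinct functions
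\[
\psi(x)=N^{-1}\sum_{i=1}^N[1+\exp\{-(x-\beta_i)/s\}]^{-1}-\tau
\]
with $N\ge1$ and rational $\beta_i$, $s>0$ and $\tau\in(0,1)$, because such logistic mixtures approximate every continuous distribution function uniformly. These are smoothed composite quantile losses.

The first theorem is our main result.
\begin{theorem}\label{selection}
Let Assumptions \ref{a1}--\ref{a4} hold. There is $\lambda_0>0$, depending only on $\kappa,c_1,\ldots,c_4$, such that for every $\lambda\in(0,\lambda_0]$ the condition
\begin{equation}\label{signal}
\liminf_{n\to\infty}\ \frac{q}{\log n}\ \min_{j\in\mq}\frac{\vt_j^2}{\omega_j}>8v_*
\end{equation}
implies $\pr\{\hat\mq=\mq\}\to1$. Moreover, $T_{jK}$ is exactly standard normal for all $n$, $K$ and $j\notin\mq$.
\end{theorem}

To describe the estimator we need the population version of (\ref{weights}). For $b_k>0$, let $\phi_k$ be the inverse of $x\mapsto x+b_k\psi_k(x)$, and put $\Psi_k(x)=x-\phi_k(x)=b_k\psi_k\{\phi_k(x)\}$. Define $b_k,v_k>0$ by
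\begin{equation}\label{sys1}
E\Psi_k'(\ve_1+v_k^{1/2}Z)=\kappa,\qquad E\Psi_k^2(\ve_1+v_k^{1/2}Z)=\kappa v_k .
\end{equation}
Let $\Gamma$ be the covariance matrix with diagonal $v_1,\ldots,v_K$ that satisfies
\begin{equation}\label{sys2}
\Gamma_{kl}=\kappa^{-1}E\{\Psi_k(\ve_1+G_k)\Psi_l(\ve_1+G_l)\},
\end{equation}
where $G\sim N(0,\Gamma)$ is independent of $\ve_1$. Equations (\ref{sys1}) are those of El Karoui et al.\ (2013) and Donoho and Montanari (2016); their solvability was studied by Bellec and Koriyama (2023). Versions of (\ref{sys2}) and of its estimator appear in Koriyama et al.\ (2024). Lemmas \ref{lsys} and \ref{lor} verify that in our setting the solutions exist, are unique, and give a positive definite $\Gamma$. We set
\[
V_K=V_K(F)=\min_{r\trans w=1}w\trans\Gamma w=(r\trans\Gamma^{-1}r)^{-1}.
\]

\begin{theorem}\label{normality}
Under the conditions of Theorem \ref{selection}, including (\ref{signal}), and for fixed $K$, both $(\hat\vt-\vt)\trans\Sigma(\hat\vt-\vt)$ and $\hat V$ converge to $V_K$ in probability. For deterministic unit vectors $u\in\rR^q$,
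\[
u\trans(X_\mq\trans X_\mq)^{1/2}(\hat\vt_\mq-\vt_\mq)\stackrel{d}{\longrightarrow}N\{0,(1-\kappa)V_K/\kappa\},
\]
where $X_\mq$ consists of the columns of $X$ indexed by $\mq$.
\end{theorem}

The next theorem determines how much can be gained by adding losses. It is also the source of the constant in (\ref{signal}).
\begin{theorem}\label{efficiency}
Let $\kappa\in(0,1)$, let $F$ not be a point mass, and let Assumption \ref{a4} hold. Then
\[
V_K\downarrow v_*\qquad(K\to\infty).
\]
Every finite family in $\mathcal L$ and every $w$ with $r\trans w=1$ satisfy $w\trans\Gamma w\ge v_*$. If $v_*>0$ and $f_{v_*}$ is not log-concave, the infimum of $V_1$ over all single losses in $\mathcal L$ is strictly larger than $v_*$.
\end{theorem}

For $v_*>0$ the variance in Theorem \ref{normality} therefore decreases to $(1-\kappa)/I(v_*)$. If $F$ has finite Fisher information, letting $\kappa\to0$ returns the classical efficiency bound that appears in Theorem 3 of Dai et al.\ (2020).

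\section{Optimality and examples}\label{secex}
We now ask whether another method could work with weaker signals. The lower bound uses an additional condition.
\begin{assumption}\label{a5}
The matrix $\Sigma$ is the identity. The error $\ve_1$ is distributed as $\ve^0+\gamma_0^{1/2}Z$ for some $\gamma_0>0$ and some random variable $\ve^0$ with $E\log(1+|\ve^0|)<\infty$.
\end{assumption}
The normal component may be arbitrarily small, and $\ve^0$ may be discrete or Cauchy. The distribution $F_v$ is now defined for all $v>-\gamma_0$ and has finite differential entropy $\mathcal H(v)$. Let $v_\circ$ be the smallest minimizer over $(0,\infty)$ of
\begin{equation}\label{pot}
\mathcal H(v)-(\kappa/2)\log v .
\end{equation}
This function tends to infinity at both ends, and its derivative is $\{I(v)-\kappa/v\}/2$ by de Bruijn's identity. Hence $0<v_\circ\le v_*$, with equality whenever $vI(v)=\kappa$ has only one root. For given $q$, let $\Theta_n(a)$ contain the vectors that have between $q-\lceil n/\log n\rceil$ and $q$ nonzero entries, each at least $a$ in absolute value.

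\begin{theorem}\label{lower}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a5} hold. If $\limsup qa_n^2/\log n<8v_\circ$, then
\[
\liminf_{n\to\infty}\ \inf_{\tilde\mq}\ \sup_{\vt\in\Theta_n(a_n)}\pr\{\tilde\mq\ne\mq\}>0 .
\]
The infimum is over all selectors, including randomized ones and those that know $F$, $q$ and $a_n$.
\end{theorem}

Theorem \ref{selection} applies to every parameter sequence, so it is uniform over $\Theta_n(a_n)$ below the Donoho--Tanner boundary. If $v_\circ=v_*$, the minimax threshold for exact selection in this region is consequently
\[
a_n^2\sim\frac{8\log n}{nI(v_*)},
\]
and the vote attains it. For $N(0,\sigma^2)$ errors we have $v_\circ=v_*=\kappa\sigma^2/(1-\kappa)$, and the threshold is $8\sigma^2\log n/(n-q)$. It does not depend on $p/n$.

More generally, $v_\circ=v_*$ for every $\kappa$ if $F$ is log-concave. In that case $0\le s_v'<1/v$, and the standard identities $I=\int s_v'f_v$ and $I'=-\int(s_v')^2f_v$ show that $vI(v)$ is strictly increasing. For any $F$ in Assumption \ref{a5}, equality holds for all sufficiently small $\kappa$. Indeed, $vI(v)$ is strictly increasing near zero. It is bounded away from zero elsewhere, since it is positive and continuous and, by the finiteness of (\ref{vstar}), eventually exceeds $1/2$.

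An example is the mixture $0.5N(-2,1)+0.5N(2,1)$ from the simulations of Dai et al.\ (2020). For small $\kappa$ the vote attains the minimax threshold. At the same time $f_{v_*}$ is bimodal, so a weighted estimator with enough losses has strictly smaller variance than every single loss in $\mathcal L$. This includes positive composite losses, as $\mathcal L$ is closed under positive combinations. For $t$ and Cauchy errors the strict gain occurs at every $\kappa$, because log-concave densities have exponential tails.

\section{Conclusion and discussion}\label{seccon}
We have shown that combining separately fitted convex losses remains effective when the model size is proportional to the sample size:
\begin{enumerate}[label=(\alph*)]
\item one vote procedure selects the correct model above the threshold (\ref{signal}) for every nondegenerate error distribution;
\item the weighted estimator is asymptotically normal, and its best attainable squared error is exactly $v_*$;
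\item the selection threshold is minimax under Assumption \ref{a5} whenever $v_\circ=v_*$.
\end{enumerate}
If $v_\circ<v_*$, our two bounds differ. This corresponds to the hard phase of Barbier et al.\ (2019), in which efficient algorithms are conjectured to fall short of the Bayes risk. We have not proved the lower bound without a normal error component, and we have not treated unknown $\Sigma$ or non-Gaussian designs. Finally, our argument gives no rate in $K$ and no bound on the weights, so the performance in finite samples needs separate study.

\section*{Appendix}
The constants $c$ and $C$ may change from line to line but do not depend on $n$ or $j$. ``With high probability'' means with probability tending to one. We use the standard facts that $I$ is continuous on $(0,\infty)$, that $I(v)\le1/v$, and that $1/I(v+\gamma)\ge1/I(v)+\gamma$, which is Stam's inequality. For bounded $g$ with bounded continuous derivative, integration by parts gives
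\begin{equation}\label{cs}
Eg'(\ve_1+v^{1/2}Z)=\int gs_vf_v,\qquad \{Eg'(\ve_1+v^{1/2}Z)\}^2\le I(v)Eg^2(\ve_1+v^{1/2}Z).
\end{equation}

\begin{lemma}\label{ldes}
Under Assumptions \ref{a1}--\ref{a3} there are $\delta,c_0,C_0>0$, depending only on $\kappa,c_1,\ldots,c_4$, such that the following statements hold simultaneously with high probability.

(a) We have $\|X\|\le C_0n^{1/2}$, and $n^{-1}\|Xh\|_1\ge\delta\{c_0\|h\|-C_0n^{-1/2}\Delta(h)_+\}$ for all $h$.

(b) For $\ell'=\psi\in\mathcal L$ and $M>0$ there is a constant $\mu>0$ with the following property. If at most $\delta n/2$ entries of $e\in\rR^n$ lie outside $[-M,M]$ and $\|h\|\le1$, then
\[
n^{-1}\sum_i\{\ell(e_i-X_i\trans h)-\ell(e_i)\}\ge-n^{-1}\psi(e)\trans Xh+\mu(c_0\|h\|-C_0n^{-1/2}\|h_{\mq^c}\|_1)_+^2 .
\]

(c) In the setting of (b), let $\tilde\ell'=\tilde\psi\in\mathcal L$ and $\tilde e\in\rR^n$ satisfy
\[
\zeta:=n^{-1}\|X_\mq\trans\psi(e)\|+C_0\|\tilde\psi-\psi\|_\infty+C_0\|\psi'\|_\infty n^{-1/2}\|\tilde e-e\|<\mu c_0^2 .
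\]
Then the minimizer of $\sum_i\tilde\ell(\tilde e_i-X_i\trans h)$ over $h$ supported on $\mq$ has norm at most $\zeta/(\mu c_0^2)$.
\end{lemma}

\noindent\underline{Proof of Lemma \ref{ldes}}:
The bound on $\|X\|$ is standard. By Gordon (1988), a standard Gaussian $m\times p$ matrix $A$ and a closed subset $T$ of the unit sphere satisfy
\[
\min_{x\in T}\|Ax\|\ge(m-1)^{1/2}-E\sup_{x\in T}g\trans x-t
\]
with probability at least $1-e^{-t^2/2}$. Take $t=c_4n^{1/2}/3$ and apply this to each set $S$ of $\lceil(1-\delta)n\rceil$ rows. For small $\delta$ there are at most $\exp(c_4^2n/36)$ such sets. Hence, with high probability, $\|(Xh)_S\|\ge c_0n^{1/2}\|h\|$ whenever $\Delta(h)\le0$. For general $h$, the vector $h'=h-q^{-1}\Delta(h)_+{\rm sign}(\vt)$ satisfies $\Delta(h')\le0$ and $\|h-h'\|=q^{-1/2}\Delta(h)_+$. After enlarging $C_0$ we obtain
\begin{equation}\label{re}
n^{-1/2}\|(Xh)_S\|\ge c_0\|h\|-C_0n^{-1/2}\Delta(h)_+\quad\text{for all $h$ and all }|S|\ge(1-\delta)n .
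\end{equation}
If $S$ omits the $\lfloor\delta n\rfloor$ entries of $Xh$ that are largest in absolute value, every remaining entry is bounded by $\|Xh\|_1/(\delta n)$. This proves (a).

For (b), let $S$ contain the indices with $|e_i|\le M$ and $|X_i\trans h|\le C_0(2/\delta)^{1/2}$. Then $|S|\ge(1-\delta)n$. The Taylor remainders are nonnegative, and on $S$ they are at least $\mu(X_i\trans h)^2$ because $\psi'$ is bounded below on compact sets. Now apply (\ref{re}) to $h$ or $-h$, noting that $\min\{\Delta(h),\Delta(-h)\}\le\|h_{\mq^c}\|_1$.

In (c), divide the two objective functions by $n$. Their gradients differ everywhere by at most the last two terms of $\zeta$. The increment of the perturbed objective from $0$ to $h$ is thus at least $\mu c_0^2\|h\|^2-\zeta\|h\|$ for $\|h\|\le1$. Convexity gives the claim. \hfill$\square$

\begin{lemma}\label{lsys}
Let $F$ not be a point mass and let $\psi_1,\ldots,\psi_K\in\mathcal L$ be arbitrary. Then (\ref{sys1}) has a solution for each $k$. Given such solutions, the right side of (\ref{sys2}) defines a contraction $\Phi$, in the maximum entry norm, on the covariance matrices with diagonal $v_1,\ldots,v_K$. Its fixed point $\Gamma$ is positive definite if no two $\psi_k$ are proportional.
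\end{lemma}

\noindent\underline{Proof of Lemma \ref{lsys}}:
Omit $k$ and note that $\Psi'=b\psi'(\phi)/\{1+b\psi'(\phi)\}\in(0,1)$. Write $b=\beta(1+v^{1/2})$ for $v\ge0$. Consider the continuous functions $\alpha_1(\beta,v)=E\Psi'$ and $\alpha_2(\beta,v)=E\Psi^2-vE\Psi'$, where $\Psi$ is evaluated at $\ve_1+v^{1/2}Z$.

We have $\alpha_1\le b\|\psi'\|_\infty$ and $\alpha_1=v^{-1/2}E(Z\Psi)\le bv^{-1/2}\|\psi\|_\infty$, so $\alpha_1\le C\beta$ for all $v$. Let $x_0$ be the zero of $\psi$. If $|x-x_0|\le b\min|\psi(x_0\pm1)|$, then $|\phi(x)-x_0|\le1$ and so $\Psi'(x)\ge cb/(1+cb)$. Thus $\alpha_1\to1$ as $\beta\to\infty$, uniformly in $v$. We can therefore fix $\beta_0<\beta_1$ with $\alpha_1(\beta_0,v)<\kappa<\alpha_1(\beta_1,v)$ for all $v$.

Since $\Psi$ is strictly increasing and $F$ is not a point mass, $\alpha_2(\beta,0)>0$. If $v\to\infty$ while $\beta$ converges in $[\beta_0,\beta_1]$, then $v^{-1/2}\Psi$ converges boundedly to the projection $Z_\beta$ of $Z$ onto $[\beta\psi(-\infty),\beta\psi(\infty)]$. Hence $\alpha_2/v\to E\{Z_\beta(Z_\beta-Z)\}<0$, so $\alpha_2<0$ on $[\beta_0,\beta_1]$ for some large $v$. The Poincar\'e--Miranda theorem provides a point with $\alpha_1=\kappa$ and $\alpha_2=0$. It has $v>0$ and solves (\ref{sys1}).

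The map $\Phi$ preserves the diagonal and positive semidefiniteness. By Gaussian integration by parts, the derivative of its $(k,l)$ entry with respect to $\Gamma_{kl}$ is $\kappa^{-1}E(\Psi_k'\Psi_l')$. This lies between zero and $\kappa^{-1}(E\Psi_k'^2E\Psi_l'^2)^{1/2}$, which is less than one because $E\Psi_k'^2<E\Psi_k'=\kappa$. So $\Phi$ is a contraction.

Finally, write $G_k=a_k\trans g$ with $g$ standard normal. If $w\trans\Gamma w=0$, then (\ref{sys2}) and continuity give
\begin{equation}\label{ridge}
\textstyle\sum_kw_k\Psi_k(x+a_k\trans z)=0\quad\text{for all $z$ and all $x$ in the support of $F$.}
\end{equation}
If $a_k=\tau a_l$ with $k\ne l$, this yields $\Psi_k\{\tau y+(1-\tau)x\}=\tau\Psi_l(y)$ for all $y$ and at least two values of $x$. Then $\tau=1$ and $b_k\psi_k=b_l\psi_l$, which is excluded. So no two $a_k$ are parallel, and for each $k$ some $z_0$ is orthogonal to $a_k$ and to no other $a_l$. Put $z=tz_0+ya_k$ in (\ref{ridge}) and let $t\to\infty$. It follows that $w_k\Psi_k$ is constant, so $w_k=0$. \hfill$\square$

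\begin{lemma}\label{lor}
Let Assumptions \ref{a1}--\ref{a3} hold. Fix $\psi_1,\ldots,\psi_K\in\mathcal L$ and $\gamma\ge0$, put $\ve^+=\ve+\gamma^{1/2}\xi$, and solve (\ref{sys1}) and (\ref{sys2}) for the error distribution $F_\gamma$. Let $h_k$ minimize $\sum_i\ell_k(\ve_i^+-X_i\trans h)$ over $h$ supported on $\mq$, and let $e_k=\ve^+-Xh_k$. Then, in probability, the empirical distribution of $(e_{1i},\ldots,e_{Ki})$ converges weakly to the law of $\{\phi_k(\ve_1^++G_k)\}_{k\le K}$, and
\begin{equation}\label{limits}
h_k\trans\Sigma h_l\to\Gamma_{kl},\quad n^{-1}h_k\trans X\trans Xh_l\to(1-\kappa)\Gamma_{kl},\quad n^{-1}b_k\xi\trans\psi_k(e_k)\to\gamma^{1/2}\kappa .
\end{equation}
Also $\|h_k\|_\infty=O_p\{(\log n/n)^{1/2}\}$. The solution of (\ref{sys1}) is unique, and $\Gamma$ is continuous in $\gamma\ge0$ and, for the supremum norm, in $\psi_1,\ldots,\psi_K$.
\end{lemma}

\noindent\underline{Proof of Lemma \ref{lor}}:
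We run the iteration of Donoho and Montanari (2016) for all losses at once. Let $\Sigma_\mq$ be the submatrix of $\Sigma$ on $\mq$. The matrix $A=n^{-1/2}X_\mq\Sigma_\mq^{-1/2}$ has independent $N(0,1/n)$ entries. Start from independent vectors $x_k^0\in\rR^q$ with independent $N(0,v_k/\kappa)$ entries and from $z_k^0=Ax_k^0$, and define
\begin{equation}\label{amp}
x_k^{t+1}=x_k^t-\kappa^{-1}A\trans\Psi_k(\ve^++z_k^t),\qquad z_k^{t+1}=Ax_k^{t+1}+\Psi_k(\ve^++z_k^t).
\end{equation}
Let $(G_k^t)$ be a centered Gaussian array independent of $(\ve_1,\xi_1)$. The variables $G_k^0\sim N(0,v_k)$ are independent of each other and of the rest, and
\[
E(G_k^{s+1}G_l^{t+1})=\kappa^{-1}E\{\Psi_k(\ve_1^++G_k^s)\Psi_l(\ve_1^++G_l^t)\}.
\]
By (\ref{sys1}), every $G_k^t$ has variance $v_k$.

We use the state evolution theorem of Bayati and Montanari (2011), in the form of Gerbelot and Berthier (2023, Theorem 1 and its matrix-valued extension). For (\ref{amp}) it states that, for fixed $s,t$ and in probability,
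\[
n^{-1}(x_k^s)\trans x_l^t\to E(G_k^sG_l^t),\qquad n^{-1}\sum_i\varphi(\ve_i,\xi_i,z_i^0,\ldots,z_i^t)\to E\varphi(\ve_1,\xi_1,G^0,\ldots,G^t).
\]
Here $z_i^t=(z_{ki}^t)_{k\le K}$, and $\varphi$ is pseudo-Lipschitz and bounded at zero in its last arguments, uniformly in the first. We apply the theorem conditionally on $(\ve,\xi,x^0)$. The nonlinearities are the identity and the bounded Lipschitz maps $-\kappa^{-1}\Psi_k(\ve_i^++\cdot)$. The limits it requires therefore exist by the law of large numbers, without moments of $F$. Its empirical Onsager coefficients converge, by (\ref{sys1}), to those in (\ref{amp}). Since $\|A\|=O_p(1)$, induction shows that using the limits changes each iterate by $o_p(n^{1/2})$.

By Lemma \ref{lsys}, the covariance matrix of $G^t$ tends to $\Gamma$. The same lemma, applied to two copies of $\psi_k$, gives $E(G_k^tG_k^{t+1})\to v_k$. Thus $n^{-1/2}\|x_k^{t+1}-x_k^t\|$ and $n^{-1/2}\|z_k^{t+1}-z_k^t\|$ vanish when $n\to\infty$ and then $t\to\infty$. Let $h_k^t$ equal $-n^{-1/2}\Sigma_\mq^{-1/2}x_k^t$ on $\mq$ and zero elsewhere. For $e=\phi_k(\ve^++z_k^t)$ and $\tilde e=\ve^+-Xh_k^t$, (\ref{amp}) yields
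\[
\|\tilde e-e\|\le\|z_k^t-z_k^{t-1}\|,\qquad b_kA\trans\psi_k(e)=\kappa(x_k^t-x_k^{t+1}).
\]
The limiting empirical law of $e$ does not depend on $t$, so Lemma \ref{ldes}(c) applies with a single $M$. It gives $\|h_k-h_k^t\|\to0$ in the same iterated limit. This proves the weak convergence and the first limit in (\ref{limits}). The other two follow from $Xh_k^t=\Psi_k(\ve^++z_k^{t-1})-z_k^t$ and the integration by parts identities $E(\Psi_kG_l)=\kappa\Gamma_{kl}$ and $E(\xi_1\Psi_k)=\gamma^{1/2}\kappa$.

The vector $\Sigma_\mq^{1/2}h_{k\mq}$ is spherically symmetric with norm $O_p(1)$. Concentration on the sphere and a union bound give the bound on $\|h_k\|_\infty$.

These limits hold for any solution of (\ref{sys1}). The first one determines $v_k$. The limiting law of the residuals determines $b_k$, because $b_k$ solves the population version of the strictly monotone equation (\ref{bhat}). For continuity, perturb $(\psi_k,\gamma)$ slightly to $(\tilde\psi_k,\tilde\gamma)$ and apply Lemma \ref{ldes}(c) with $e=e_k$. With high probability, $h_k$ changes by at most $C(\|\tilde\psi_k-\psi_k\|_\infty+|\tilde\gamma^{1/2}-\gamma^{1/2}|)$. The first limit in (\ref{limits}) transfers this bound to $\Gamma$. Uniqueness and continuity hold for every $\kappa\in(0,1)$, since Assumption \ref{a3} is satisfied when $p=q$. \hfill$\square$

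\bigskip\noindent\underline{Proof of Theorem \ref{selection}}:
The vector $W_j$ is standard normal and independent of the matrix $X_{-j}$ of the other columns. If $j\notin\mq$, it is also independent of $U_j$, so $T_{jK}\sim N(0,1)$. The probability that some vote with $j\notin\mq$ exceeds the threshold in (\ref{vote}) is therefore at most $\lceil t_n\rceil(\pi\log p)^{-1/2}\to0$.

For the rest of the proof fix $K$, put $\gamma=1/K$ and $V=V_K(F_\gamma)$, and use the notation of Lemma \ref{lor}. Set $\vt_0=0$ and $\mathcal J=\{0\le j\le p:|\vt_j|\le2t_n^{-1/4}\}$. All bounds below hold with high probability, simultaneously for $j\in\mathcal J$.

{\it Step 1: the pilot.} Take $\lambda_0=\delta c_0/4$. Then for all $h$,
\begin{equation}\label{growth}
n^{-1}\|Xh\|_1+\lambda n^{-1/2}\Delta(h)\ge c_\lambda\|h\|,\qquad c_\lambda=\min\{\lambda c_0/(2C_0),\delta c_0/4\}.
\end{equation}
This is immediate if $n^{-1/2}\Delta(h)\ge c_0\|h\|/(2C_0)$. Otherwise it follows from Lemma \ref{ldes}(a) and $\Delta(h)\ge-n^{1/2}\|h\|$.

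Let $\vt^{(j)}$ be $\vt$ with its $j$th entry set to zero, and let $e=Y^+-X\vt^{(j)}$. Since $\|e-\ve^+\|=o(n^{1/2})$, we can fix $M$ such that the fraction $\alpha$ of entries with $|e_i|>M$ satisfies $2C_0\alpha^{1/2}\le c_\lambda/2$. We have $|e_i-x|-|e_i|\ge-|x|$ on these entries and $|e_i-x|-|e_i|\ge|x|-2M$ on the others. If $h_j=0$, then $\|\vt^{(j)}+h\|_1-\|\vt^{(j)}\|_1\ge\Delta(h)$. By (\ref{growth}) and the Cauchy--Schwarz inequality, moving from $\vt^{(j)}$ to $\vt^{(j)}+h$ increases the objective in (\ref{pilot}) by at least $n(c_\lambda\|h\|/2-2M)$. Hence $\|\check\vt^{(j)}-\vt\|\le C$. Condition (\ref{signal}) implies $\min_{l\in\mq}|\vt_l|\ge ct_n^2n^{-1/2}$, and so
\begin{equation}\label{sizes}
|S_j\setminus\mq|\le Cnt_n^{-2},\qquad|\mq\setminus S_j|\le Cnt_n^{-4}.
\end{equation}

{\it Step 2: the penalized fits.} Let $g=n^{-1}X\trans\psi_k(e_k)$, so that $g_\mq=0$. Given $(X_\mq,\ve^+)$, each $g_l$ with $l\notin\mq$ is normal with variance at most $C/n$. Its mean is a linear function of $g_\mq$ and thus zero. Consequently $E\sum_l(|g_l|-t_n^{1/2}n^{-1/2})_+^2\le Ce^{-ct_n}$, and for all $h$,
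\begin{equation}\label{grad}
|g\trans h|\le t_n^{1/2}n^{-1/2}\|h_{\mq^c}\|_1+t_n^{-1/2}\|h\| .
\end{equation}
Let $\theta^\circ$ be $\vt+h_k$ with its $j$th entry set to zero. By Lemma \ref{lor}, it is within $\eta_j=|\vt_j|+t_n^{-1/2}$ of $\vt+h_k$. Replacing $e_k$ by the residuals of $\theta^\circ$ therefore changes $g$ by at most $C\eta_j$ in norm, and Lemma \ref{ldes}(b) applies to these residuals with a common $M$.

Take $h$ with $h_j=0$ and $\|h\|\le1$, and put $y=n^{-1/2}\sum_{l\notin S_j\cup\mq}|h_l|$. By (\ref{sizes}), $n^{-1/2}\|h_{\mq^c}\|_1\le y+C\|h\|/t_n$. Also by (\ref{sizes}), moving from $\theta^\circ$ to $\theta^\circ+h$ increases the penalty in (\ref{fit}) by at least $n(t_ny-C\|h\|/t_n)$. With (\ref{grad}) and Lemma \ref{ldes}(b), the increase of the whole objective, divided by $n$, is at least
\[
\mu(c_0\|h\|/2-C_0y)_+^2+(t_n-t_n^{1/2})y-C\eta_j\|h\|\ \ge\ \mu c_0^2\|h\|^2/16-C\eta_j\|h\|
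\]
for large $n$. To see the inequality, use the first term if $y\le c_0\|h\|/(4C_0)$ and the second otherwise. By convexity,
\begin{equation}\label{close}
\|\tilde\vt_k^{(j)}-\vt-h_k\|\le C\eta_j .
\end{equation}
For $K=1$ and $j=0$ this gives $\|\bar\vt-\vt\|_\infty\le Ct_n^{-1/2}$. The second rule in (\ref{vote}) thus selects no index outside $\mq$ and every index outside $\mathcal J$.

{\it Step 3: the weights.} By (\ref{close}), the residuals of the fits (\ref{fit}) are uniformly within $o(n^{1/2})$ of $e_1,\ldots,e_K$. Their empirical distributions hence converge, uniformly in $j\in\mathcal J$, to the limit in Lemma \ref{lor}. By (\ref{sizes}), $|S_j|/n\to\kappa$ uniformly. The summands in (\ref{bhat}) are bounded and continuous in the residuals and strictly increasing in $b$. It follows that $\hat b_k\to b_k$, then $\hat\Gamma\to\Gamma$, and then $\hat w\to V\Gamma^{-1}r$. With (\ref{limits}) we obtain, uniformly and in probability,
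\begin{equation}\label{U}
n^{-1}\|U_j\|^2=\hat\kappa\hat V\to\kappa V,\qquad n^{-1}\xi\trans U_j\to\gamma^{1/2}\kappa .
\end{equation}

{\it Step 4: the votes.} Let $j\in\mq\cap\mathcal J$, $\beta_j=\vt_j\omega_j^{-1/2}$ and $D_j=\beta_jW_j+\gamma^{1/2}\xi$. The $j$th column of $X$ is $\omega_j^{-1/2}W_j$ plus a linear function of $X_{-j}$. Hence $Y^+$ and $U_j$ are functions of $(D_j,X_{-j},\ve)$. Gaussian conditioning gives
\[
W_j=\frac{\beta_j}{\beta_j^2+\gamma}D_j+\Big(\frac{\gamma}{\beta_j^2+\gamma}\Big)^{1/2}W_j',
\]
where $W_j'$ is standard normal and independent of $(D_j,X_{-j},\ve)$. Each $N_j=U_j\trans W_j'/\|U_j\|$ is thus exactly standard normal, and $\max_j|N_j|\le(2\log q)^{1/2}$ with high probability. Since $\beta_j\to0$ uniformly and $\|W_j\|\le Cn^{1/2}$, (\ref{U}) implies $n^{-1}D_j\trans U_j\to\gamma\kappa$ uniformly. Therefore
\begin{equation}\label{power}
|T_{jK}|\ge\{1-o_p(1)\}|\beta_j|(q/V)^{1/2}-(2\log q)^{1/2}\quad\text{for all }j\in\mq\cap\mathcal J .
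\end{equation}

It remains to choose $K$. For $K\ge K_0$ we have $V_K(F_{1/K})\le V_{K_0}(F_{1/K})$, and the right side tends to $V_{K_0}(F)$ by Lemma \ref{lor}. Theorem \ref{efficiency}, whose proof uses only the lemmas, now gives $\limsup_KV_K(F_{1/K})\le v_*$. Fix $K$ such that $8V$ is less than the left side of (\ref{signal}). Since $(2\log p)^{1/2}+(2\log q)^{1/2}\sim(8\log n)^{1/2}$, the right side of (\ref{power}) exceeds $(2\log p)^{1/2}$ with high probability. Eventually $K\le\lceil t_n\rceil$, so every $j\in\mq\cap\mathcal J$ is selected. \hfill$\square$

\bigskip\noindent\underline{Proof of Theorem \ref{normality}}:
By Theorem \ref{selection} we may replace $\hat\mq$ by $\mq$. Then $\hat\vt-\vt=\sum_k\hat w_kh_k$, with $h_k$ from Lemma \ref{lor} for $\gamma=0$. As in Step 3 above, $\hat V\to V_K$ and $\hat w\to V_K\Gamma^{-1}r$. The first limit in (\ref{limits}) gives the convergence of the squared error. By the second, $y=(X_\mq\trans X_\mq)^{1/2}(\hat\vt_\mq-\vt_\mq)$ satisfies $\|y\|^2/q\to(1-\kappa)V_K/\kappa$.

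The matrix $O=X_\mq(X_\mq\trans X_\mq)^{-1/2}$ is uniformly distributed over the $n\times q$ matrices with orthonormal columns, and $y$ is a function of $(O,\ve)$. Replacing $O$ by $OR$, with $R$ orthogonal, leaves the residuals and weights unchanged and replaces $y$ by $R\trans y$. So $y$ is spherically symmetric, and $q^{1/2}u\trans y/\|y\|$ is asymptotically standard normal. Slutsky's lemma finishes the argument. \hfill$\square$

\bigskip\noindent\underline{Proof of Theorem \ref{efficiency}}:
We extend $\Gamma$ to a holomorphic kernel whose domain also contains nonmonotone functions. The identity theorem will show that these can be approximated by averages of convex fits. Write $P_vg(x)=Eg(x+v^{1/2}Z)$.

{\it Step 1: a starting point.} Let $g_L(z)=L\arctan(z/L)$, with $L$ so large that $Eg_L'(Z)>\kappa^{1/2}$, and note that $Eg_L^2(Z)\le1$. Put $\chi_0(x)=a\bar v^{1/2}g_L(x/\bar v^{1/2})$, where $a$ is determined by $E\chi_0'(\ve_1+\bar v^{1/2}Z)=\kappa$. As $\bar v\to\infty$, we have $a\to\kappa/Eg_L'(Z)<\kappa^{1/2}$. For all large $\bar v$, therefore,
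\[
0<\chi_0'\le a<1,\qquad E\chi_0^2(\ve_1+\bar v^{1/2}Z)<\kappa\bar v .
\]
By (\ref{cs}), $\bar vI(\bar v)>\kappa$ for all such $\bar v$, so $v_*<\infty$. Fix such a $\bar v>v_*$ and any $v'\in(v_*,\bar v)$.

Let $\mathcal A$ be the affine space of functions $\chi=\chi_0+\eta$, where $\eta$ is smooth, complex-valued and compactly supported, and $E\eta'(\ve_1+\bar v^{1/2}Z)=0$. For $\chi,\tilde\chi\in\mathcal A$ define
\[
M_{\chi,\tilde\chi}(z)=\kappa^{-1}\sum_{d=0}^\infty\frac{z^d}{d!}E\big\{(P_{\bar v}\chi)^{(d)}(\ve_1)\overline{(P_{\bar v}\tilde\chi)^{(d)}(\ve_1)}\big\}.
\]
Let $(G,\tilde G)$ be centered Gaussian and independent of $\ve_1$, with variances $v,\tilde v\in(0,\bar v]$ and covariance $z$. Mehler's expansion in Hermite polynomials gives
\begin{equation}\label{mehler}
\kappa M_{\chi,\tilde\chi}(z)=E\big\{P_{\bar v-v}\chi(\ve_1+G)\,\overline{P_{\bar v-\tilde v}\tilde\chi(\ve_1+\tilde G)}\big\}.
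\end{equation}
In particular $M_{\chi,\chi}(\bar v)<\infty$, so all these series converge absolutely for complex $|z|\le\bar v$. The useful feature of (\ref{mehler}) is that its left side does not involve $v$ or $\tilde v$.

{\it Step 2: a connected domain.} The set $\mathcal D_v=\{\chi\in\mathcal A:M_{\chi,\chi}(v)<v\}$ is convex, and $\chi_0\in\mathcal D_{\bar v}$. We claim that $\mathcal D_v$ contains a real function for each $v\in[v',\bar v]$.

The functions $P_{\bar v-v}\eta$, with $\eta$ real, smooth and compactly supported, are dense in the real space $L^2(f_v)$. Indeed, if $g$ is orthogonal to them, then $P_{\bar v-v}(gf_v)=0$, and Fourier transformation gives $g=0$. By (\ref{cs}), the functions $P_{\bar v-v}\chi$ with real $\chi\in\mathcal A$ are then dense in the hyperplane $\{g:\int gs_vf_v=\kappa\}$. The least squared norm on this hyperplane is $\kappa^2/I(v)$, which is below $\kappa v$ because $v>v_*$. The claim follows from (\ref{mehler}).

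Membership of $\chi$ in $\mathcal D_v$ is an open condition on $v$. By compactness, some finite set of real functions containing $\chi_0$ meets every $\mathcal D_v$ with $v\in[v',\bar v]$. From now on we restrict $\mathcal A$ and all $\mathcal D_v$ to the complex affine hull of this finite set. Then $\mathcal D=\bigcup_{v\in[v',\bar v]}\mathcal D_v$ is open in a finite-dimensional space. It is connected, because the component that contains the nonempty convex set $\mathcal D_v$ is locally constant in $v$.

{\it Step 3: the kernel.} On $\mathcal D\times\mathcal D$ put $R_0=0$ and $R_{i+1}(\chi,\tilde\chi)=M_{\chi,\tilde\chi}\{R_i(\chi,\tilde\chi)\}$. Each coefficient of $M$ is a positive semidefinite kernel and is affine in $\chi$. Induction and the Schur product theorem show that $R_i$ and $R_{i+1}-R_i$ are positive semidefinite. The same induction gives $R_i(\chi,\chi)<v$ for $\chi\in\mathcal D_v$, hence $|R_i|<\bar v$, and shows that $R_i$ is holomorphic in $\chi$.

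The diagonal values increase and are bounded. The Cauchy--Schwarz inequality for the kernels $R_{i'}-R_i$, $i'>i$, then shows that $R_i$ converges pointwise to a positive semidefinite kernel $R$. By Montel's theorem $R$ is holomorphic in $\chi$. Moreover,
\begin{equation}\label{kernel}
R(\chi,\tilde\chi)=M_{\chi,\tilde\chi}\{R(\chi,\tilde\chi)\},\qquad R(\chi,\chi)\le v\quad(\chi\in\mathcal D_v).
\end{equation}
Write $R(\chi,\tilde\chi)=\langle g_\chi,g_{\tilde\chi}\rangle$, where the vectors $g_\chi$ have dense span in a complex Hilbert space. For each $h$ in this space, $\chi\mapsto\langle g_\chi,h\rangle$ is a uniform limit of holomorphic functions on $\mathcal D$, and is thus holomorphic.

Let $\mathcal N\subset\mathcal D$ be a neighbourhood of $\chi_0$ among the real elements of $\mathcal A$. We take it so small that $\chi'>0$ and $\sup\chi'<1$ for all $\chi\in\mathcal N$. This is possible because the differences $\chi-\chi_0$ lie in a finite-dimensional space and have a common compact support. If $h$ is orthogonal to $g_\chi-g_{\chi_0}$ for all $\chi\in\mathcal N$, then $\langle g_\chi,h\rangle$ is constant on a real open set, and so on all of $\mathcal D$. Consequently every $g_\chi$ with $\chi\in\mathcal D$ belongs to the closed complex affine hull of $\{g_\chi:\chi\in\mathcal N\}$.

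Apply this to an element of $\mathcal D_{v'}$. For any $v''>v'$ we obtain $\chi_1,\ldots,\chi_m\in\mathcal N$ and complex weights with
\begin{equation}\label{combo}
\sum_kw_k=1,\qquad\sum_{k,l}w_k\bar w_lR(\chi_k,\chi_l)<v''.
\end{equation}
The matrix $\{R(\chi_k,\chi_l)\}$ is real and positive semidefinite, so (\ref{combo}) remains true for the real parts of the weights.

{\it Step 4: return to convex losses.} Set $v_k=R(\chi_k,\chi_k)\le\bar v$ and $\Psi_k=P_{\bar v-v_k}\chi_k$. Here $v_k\ge M_{\chi_k,\chi_k}(0)>0$, because $P_{\bar v}\chi_k$ is strictly increasing and $F$ is not a point mass. The function $\Psi_k$ is bounded, takes both signs, and satisfies $\Psi_k'>0$ and $\sup\Psi_k'<1$. Hence $\psi_k^*=\Psi_k\circ({\rm id}-\Psi_k)^{-1}$ belongs to $\mathcal L$, and with $b_k=1$ it generates $\Psi_k$. The definition of $\mathcal A$, (\ref{mehler}) and (\ref{kernel}) show that (\ref{sys1}) and (\ref{sys2}) hold for these losses, with $\Gamma_{kl}=R(\chi_k,\chi_l)$.

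By Assumption \ref{a4} and the continuity in Lemma \ref{lor}, the inequality $w\trans\Gamma w<v''$ persists when the $\psi_k^*$ are replaced by positive multiples of suitable members of our sequence. Rescaling a loss does not change its fit, and repeated losses can be merged by adding their weights. So $V_K<v''$ for large $K$. As $V_K$ is nonincreasing and $v''>v'>v_*$ can be taken arbitrarily close to $v_*$, we conclude that $\lim V_K\le v_*$.

{\it Step 5: the reverse inequality.} We may suppose $v_*>0$. For $\psi_k\in\mathcal L$, let $v_k(\gamma)$ solve (\ref{sys1}) under $F_\gamma$. By (\ref{cs}), $v_k(\gamma)I\{v_k(\gamma)+\gamma\}\ge\kappa$. This implies $v_k(\gamma)\ge\kappa\gamma$. It also implies $v_k(\gamma)\ne v_*$ for $\gamma>0$, since $v_*I(v_*+\gamma)<\kappa$ by Stam's inequality. Continuity in $\gamma$ forces $v_k=v_k(0)\ge v_*$.

The covariance matrices $\Gamma$ with diagonal $v_1,\ldots,v_K$ for which $\Gamma-v_*rr\trans$ is positive semidefinite therefore form a nonempty closed set. For such a matrix write $G=v_*^{1/2}Zr+G'$ with independent summands. Jensen's inequality and (\ref{cs}), applied to $g(x)=E\sum_kw_k\Psi_k(x+G_k')$, give for every $w$
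\[
\kappa w\trans\Phi(\Gamma)w\ge Eg^2(\ve_1+v_*^{1/2}Z)\ge\kappa^2(r\trans w)^2/I(v_*)=\kappa v_*(r\trans w)^2 .
\]
The set is thus invariant under the contraction $\Phi$ and contains its fixed point. This proves the second assertion and, with Step 4, the first.

For the last assertion, suppose that a sequence of single losses has $v_k\to v_*>0$. By (\ref{sys1}) and (\ref{cs}),
\[
\int\{\Psi_k-\kappa s_{v_k}/I(v_k)\}^2f_{v_k}=\kappa v_k-\kappa^2/I(v_k)\to0 .
\]
The increasing functions $\Psi_k$ then converge to $v_*s_{v_*}$ in $L^2$ on every bounded interval. So $s_{v_*}$ is nondecreasing, which means that $f_{v_*}$ is log-concave. \hfill$\square$

\bigskip\noindent\underline{Proof of Theorem \ref{lower}}:
Increasing $a_n$ shrinks $\Theta_n(a_n)$, so we may take $a_n^2=8v'\log n/q$ with $0<v'<v_\circ$. Let $N=\lceil n/\log n\rceil$ and $q'=q-N$, and let $\rho$ be a constant to be chosen. We place a prior on $\vt$ with independent entries. The first $q'$ entries are $1+\beta_l$ with $\beta_l\sim N(0,\rho/q')$. The next $N$ are $a_n\iota_j$ with fair Bernoulli variables $\iota_j$, and the rest are zero. With high probability $\vt\in\Theta_n(a_n)$. It suffices to show that $\iota$ cannot be recovered with probability tending to one. Let $X'$ consist of the first $q'$ columns of $X$, put $Y^0=X'\beta+\ve$, and let $\varrho$ be the conditional density of $Y^0$ given $X'$.

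{\it Step 1: an entropy bound.} For $t>-\gamma_0$, let $nH_n(t)$ be the conditional differential entropy of $Y^0$ given $X'$ when the errors have law $F_t$. This is concave in $t$, by de Bruijn's identity and the monotonicity of Fisher information. For bounded $\ve^0$, Theorem 1 of Barbier et al.\ (2019), specialized to a normal prior and an additive channel, states that
\begin{equation}\label{replica}
H_n(t)\to H(t)=\min_{0<v\le\rho}\big[\mathcal H(v+t)+(\kappa/2)\{\log(\rho/v)-1+v/\rho\}\big].
\end{equation}
In general let $D=\lfloor\ve^0\rfloor1\{|\lfloor\ve^0\rfloor|>M\}$, so that $\ve^0-D$ is bounded. Conditioning on the variables $D$ shows that subtracting them changes $H_n$ and $\mathcal H$ by at most the discrete entropy of $D$. By the logarithmic moment condition this tends to zero as $M\to\infty$. Hence (\ref{replica}) holds under Assumption \ref{a5}.

For $s\in(0,\gamma_0)$ let $v$ attain the minimum defining $H(-s)$. The first-order condition gives $I(v-s)\le\kappa/v$, so
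\[
H(0)-H(-s)\le\mathcal H(v)-\mathcal H(v-s)\le s\kappa/(2v).
\]
As $\rho\to\infty$ and $s\to0$, these minimizers stay in a compact subset of $(0,\infty)$, and their limit points minimize (\ref{pot}). We can thus fix $\rho$ and $s$ with $v>v'$. With $b=a_n/2$, concavity yields
\begin{equation}\label{entropy}
n\{H_n(b^2)-H_n(0)\}\le nb^2\{H_n(0)-H_n(-s)\}/s\le\{v'/v+o(1)\}\log n .
\end{equation}

{\it Step 2: likelihood ratios.} Let $\xi$ be an independent standard normal vector, and define
\[
\Lambda_1=\log\frac{\varrho(Y^0)}{\varrho(Y^0+b\xi)},\qquad\Lambda_2=\log\frac{\varrho(Y^0)}{\varrho(Y^0-b\xi)},\qquad\Lambda=\max(\Lambda_1,\Lambda_2).
\]
Let $d_n$ be the Kullback--Leibler divergence of the law of $(X',Y^0+b\xi)$ from that of $(X',Y^0)$. By data processing, it is at most $n$ times the divergence of $N(0,\gamma_0+b^2)$ from $N(0,\gamma_0)$. So $d_n=O(nb^4)=o(1)$. We have $E\Lambda_1=n\{H_n(b^2)-H_n(0)\}+d_n$. By (\ref{entropy}), there is $\eta\in(0,1/4)$ with $E\Lambda_1\le(1-4\eta)\log n$ for large $n$.

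Since $\varrho$ is a location mixture of normal densities with variance $\gamma_0$, Jensen's inequality gives, as in Jiang and Zhang (2009),
\[
\|\nabla\log\varrho(y)\|^2\le-(2/\gamma_0)\log\{(2\pi\gamma_0)^{n/2}\varrho(y)\}.
\]
Thus $E\|\nabla\log\varrho(Y^0+b\xi)\|^2=O(n)$. The difference $\Lambda_1-\Lambda_2$ is odd in $\xi$, so the Gaussian Poincar\'e inequality gives $E(\Lambda_1-\Lambda_2)^2=O(nb^2)=O(\log n)$. Further, $Ee^{-\Lambda_1}=1$ implies $E(-\Lambda_1)_+\le1$. Together these bounds give $E\max(\Lambda,0)\le(1-3\eta)\log n$ for large $n$. By Markov's inequality,
\begin{equation}\label{markov}
\pr\{\Lambda\le(1-2\eta)\log n\}\ge\eta .
\end{equation}
Put $\Pi(X',y)=E_\xi\min\{1,\varrho(y-a_n\xi)/\varrho(y)\}$ and $\mathcal B=\{\Pi<n^{\eta-1}\}$. The substitution $y=Y^0+b\xi$ shows that
\[
E[e^{-\Lambda}1\{(X',Y^0+b\xi)\in\mathcal B\}]=E[\Pi(X',Y^0)1\{(X',Y^0)\in\mathcal B\}]\le n^{\eta-1}.
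\]
With (\ref{markov}), this gives $\pr\{(X',Y^0+b\xi)\notin\mathcal B\}\ge\eta-n^{-\eta}$. Pinsker's inequality and $d_n\to0$ then give $\pr\{(X',Y^0)\notin\mathcal B\}\ge\eta-o(1)$.

{\it Step 3: the posterior.} Let $X_{\cdot j}$ be the $j$th column of $X$. Flipping the entry $\iota_j$ of the true vector $\iota$ multiplies its posterior probability by
\[
L_j=\varrho\{Y^0-a_n(1-2\iota_j)X_{\cdot j}\}/\varrho(Y^0).
\]
Given $(X',Y^0)$, the $N$ variables $\min(1,L_j)$ are independent with mean $\Pi(X',Y^0)$. Outside $\mathcal B$ we have $N\Pi\ge n^\eta/\log n$. By Chebyshev's inequality, $\sum_jL_j\ge1$ there with conditional probability tending to one. The posterior probability $P(\iota)$ of the true vector is then at most $1/2$, so $EP(\iota)\le1-\eta/2+o(1)$. Finally, any estimator $\tilde\iota$ satisfies
\[
\{\pr(\tilde\iota=\iota)\}^2\le E\max_{\iota'}P(\iota')^2\le E\sum_{\iota'}P(\iota')^2=EP(\iota)\le1-\eta/2+o(1).
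\]
Its error probability is therefore bounded away from zero. \hfill$\square$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. {\it Inf. Inference} {\bf 3}, 224--294.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. {\it Proc. Natl. Acad. Sci.} {\bf 116}, 5451--5460.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. {\it IEEE Trans. Inf. Theory} {\bf 57}, 764--785.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. {\it Proc. Natl. Acad. Sci.} {\bf 110}, 14563--14568.

Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

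Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. {\it J. R. Statist. Soc. B} {\bf 73}, 325--349.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. {\it Ann. Statist.} {\bf 46}, 1837--1875.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. {\it Ann. Statist.} {\bf 50}, 170--196.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. {\it Ann. Statist.} {\bf 51}, 2194--2220.

Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. {\it Found. Comput. Math.} {\bf 12}, 805--849.

Dai, G., M\"uller, U. U. and Carroll, R. J. (2020). Penalized regression with multiple loss functions and selection by vote. arXiv:2006.16361.

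Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. {\it Probab. Theory Related Fields} {\bf 166}, 935--969.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. {\it Proc. Natl. Acad. Sci.} {\bf 110}, 14557--14562.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gao, C. and Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. {\it Ann. Statist.} {\bf 50}, 1066--1094.

Gerbelot, C. and Berthier, R. (2023). Graph-based approximate message passing iterations. {\it Inf. Inference} {\bf 12}, 2562--2628. arXiv:2109.11905.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\rR^n$. In {\it Geometric Aspects of Functional Analysis}, 84--106. Berlin: Springer.

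Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} {\bf 37}, 1647--1684.

Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. C. (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. {\it Biometrika} {\bf 109}, 277--293.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. {\it IEEE Trans. Inf. Theory} {\bf 66}, 2517--2532.

Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

Tardivel, P. J. C. and Bogdan, M. (2022). On the sign recovery by LASSO, thresholded LASSO and thresholded basis pursuit denoising. {\it Scand. J. Statist.} {\bf 49}, 1636--1668.

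Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inf. Theory} {\bf 55}, 2183--2202.

Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. {\it Econometric Theory} {\bf 30}, 1272--1314.

Zhou, J., Claeskens, G. and Bradic, J. (2020). Detangling robustness in high dimensions: composite versus model-averaged estimation. {\it Electron. J. Statist.} {\bf 14}, 2551--2599.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. {\it Ann. Statist.} {\bf 36}, 1108--1126.
\endgroup

\end{document}
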